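# A Short Proof of the Decomposition Bounds for the Network Revenue Management Problem with Customer Choice Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu (2010) bound the optimal expected revenue of an airline network by splitting fares among the flight legs and solving one dynamic program per leg. Their main theorem states that the best such bound is at least as tight as the bound from the decomposition of Liu and van Ryzin (2008), which is at least as tight as the deterministic linear program. We give a short proof of the whole theorem in its original setting: a finite horizon, at most one sale per period and an arbitrary choice model. We write all of the dynamic programs as maximizations over subsets of one finite set of policies. Each inequality then takes one line, and linear programming duality is the only outside result needed. The same representation gives the convexity and the subgradients of the bound. It also shows that both comparisons are strict if every offer set has a positive probability of no sale and at least two legs have positive capacities and positive dual prices.

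Keywords: Network revenue management; customer choice; Lagrangian decomposition.

&nbsp;

When customers choose among the itineraries on offer, an airline must select each offer set in light of the remaining seats on all of its flight legs. The resulting dynamic program is too large to solve, so heuristic policies are judged against upper bounds on the optimal expected revenue $V_1(c)$. Three such bounds are the value $Z_{LP}$ of a deterministic linear program, the bound $Z_{LvR}$ from the decomposition of Liu and van Ryzin (2008), and the value $Z_{AP}$ of the auxiliary problem of Kunnumkal and Topaloglu (2010), which optimizes the split of the fares among the legs. The main theorem of the last paper, consisting of its Propositions 1 and 2, is that the split bounds the value function at every state and that

$$V_1(c)\le Z_{AP}\le Z_{LvR}\le Z_{LP}.$$

The existing proof treats the three inequalities by separate arguments on value functions. The first inequality is an induction that compares the network optimality equation with a sum of single-leg equations. The second takes another induction, which bounds a single-leg value function by a linear function. The third is quoted from Zhang and Adelman (2009). As Kunnumkal and Topaloglu explain it, one dualizes all but one capacity constraint, recognizes the result as the linear program of a single-leg problem, and applies the upper bound theorem of Liu and van Ryzin to that problem. A further induction, on products of transition matrices, shows that the auxiliary problem is convex.

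In this paper, we compare policies instead of value functions. We describe a policy by what it offers after each history of sales, with no reference to remaining capacities. One policy can then be run in the network problem and in every single-leg problem, and it generates the same random sales in all of them. The problems differ only in which policies they admit and how they score them. The theorem follows from three facts: the scores of the legs add up to the revenue, a policy admitted by a leg does not oversell that leg, and the dual constraints of the linear program hold for whatever set a policy offers.

The bounds themselves come from earlier work. The linear program is due to Gallego, Iyengar, Phillips and Dubey (2004) and Liu and van Ryzin (2008). The bound $Z_{LvR}$ and its comparison with $Z_{LP}$ are due to Zhang and Adelman (2009). The auxiliary problem extends the relaxation of Topaloglu (2009) for independent demands. Zhang (2011) and Kunnumkal and Talluri (2019) develop other decomposition bounds, which we do not consider.

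The ideas in our proof also have precedents. The closest is the Lagrangian decomposition of Guignard and Kim (1987), who split the objective of an integer program between two sets of constraints and show that the best split dominates ordinary Lagrangian relaxation. Our argument applies their principle with policies as the decision variables. In planning, the same principle is called cost partitioning, and Klößner, Pommerening, Keller and Röger (2022) develop it for stochastic shortest path problems. Bounding the expected revenue of a policy by a deterministic program is standard; see Gallego and van Ryzin (1997). Our Lemma 1 is the usual principle of optimality, as in Chapter 4 of Puterman (1994), and we include its proof. The fare split that we use for the second inequality is that of Kunnumkal and Topaloglu.

Our contributions are as follows. 1) We prove the full theorem, including the inequality that the original proof quotes. Once the optimality equations are identified with their policies, no induction is needed, and we use neither a partially dualized linear program nor the theorem of Liu and van Ryzin. We know of no earlier proof of the whole chain along these lines. 2) We obtain convexity and the subgradient formula in one more line. 3) We read off from the proof a sufficient condition for the last two inequalities to be strict.

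Section 1 sets up the model and the policies. Section 2 proves that splitting the fares gives upper bounds. Section 3 compares the bounds and completes the proof. Section 4 derives the subgradients, and Section 5 concludes.

## 1 Problem Formulation

We use the model of Kunnumkal and Topaloglu (2010), writing offers as sets. There is a finite nonempty set $\mathcal L$ of legs, a finite set $\mathcal J$ of itineraries and a horizon $\mathcal T=\{1,\dots,\tau\}$. Leg $i$ starts with $c_i\in\mathbb Z_+$ seats. A sale of itinerary $j$ earns $r_j$ and uses $a_{ij}\in\mathbb Z_+$ seats on leg $i$. We write $c=(c_i)_{i\in\mathcal L}$ and $a_j=(a_{ij})_{i\in\mathcal L}$.

In each period, the airline offers a set $S\subseteq\mathcal J$. The outcome is $j\in S^+=S\cup\{\phi\}$ with probability $P_j(S)$, regardless of the past. Here $\phi$ means that there is no sale, either because nobody arrives or because the customer declines, and $r_\phi=a_{i\phi}=0$. We assume nothing else about the choice probabilities.

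With $x_i$ seats left, leg $i$ allows the offer sets in $\mathcal U_i(x_i)=\{S: a_{ij}\le x_i\ \ \forall j\in S\}$. The network allows those in $\mathcal U(x)=\bigcap_{i\in\mathcal L}\mathcal U_i(x_i)$. Its value functions satisfy

$$V_t(x)=\max_{S\in\mathcal U(x)}\ \sum_{j\in S^+}P_j(S)\big[r_j+V_{t+1}(x-a_j)\big]. \tag{1}$$

All value functions in this paper are zero at period $\tau+1$.

A *policy* for periods $t,\dots,\tau$ is a finite decision tree. It consists of an offer set $S$ and, for each outcome $j\in S^+$, a policy for periods $t+1,\dots,\tau$. There are finitely many policies, and we do not require them to obey any capacity. A policy $p$ for the whole horizon generates random offer sets $S_t$ and outcomes $J_t$. Its expected revenue and its expected use of leg $i$ are

$$R(p)=\mathbb E^p\sum_{t\in\mathcal T}r_{J_t},\qquad D_i(p)=\mathbb E^p\sum_{t\in\mathcal T}a_{iJ_t}.$$

We say that $p$ *respects leg $i$* if $S_t\in\mathcal U_i\big(c_i-\sum_{s<t}a_{iJ_s}\big)$ for all $t$ on every branch of the tree. Let $\Pi_i$ be the set of such policies. The policy that never offers anything lies in every $\Pi_i$. A policy in $\Pi_i$ never sells more seats on leg $i$ than remain, so

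$$D_i(p)\le c_i\qquad\forall\,p\in\Pi_i. \tag{2}$$

## 2 Decomposing the Problem over a Common Set of Policies

In the single-leg problem for leg $i$, only the capacity of leg $i$ is enforced. The leg receives $\alpha_{ijt}$ if itinerary $j$ is sold in period $t$, and $\beta_{ijt}$ if $j$ is offered in period $t$. With $\alpha_{i\phi t}=0$, its value functions satisfy

$$v_{it}(x_i\,|\,\alpha,\beta)=\max_{S\in\mathcal U_i(x_i)}\Big\{\sum_{j\in S^+}P_j(S)\big[\alpha_{ijt}+v_{i,t+1}(x_i-a_{ij}\,|\,\alpha,\beta)\big]+\sum_{j\in S}\beta_{ijt}\Big\}. \tag{3}$$

The expected reward of leg $i$ under an arbitrary policy $p$ is

$$R_i(p\,|\,\alpha,\beta)=\mathbb E^p\sum_{t\in\mathcal T}\Big[\alpha_{iJ_tt}+\sum_{j\in S_t}\beta_{ijt}\Big],$$

which is linear in $(\alpha,\beta)$. The following lemma is our only use of the optimality equations.

**Lemma 1** *For every leg $i$ and every $(\alpha,\beta)$,*

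$$v_{i1}(c_i\,|\,\alpha,\beta)=\max_{p\in\Pi_i}R_i(p\,|\,\alpha,\beta)\qquad\text{and}\qquad V_1(c)=\max_{p\in\bigcap_l\Pi_l}R(p).$$

**Proof** Let $w_t(x_i)$ be the largest expected reward of leg $i$ over periods $t,\dots,\tau$ among the policies that respect this leg starting from $x_i$ seats. Such a policy is a set $S\in\mathcal U_i(x_i)$ together with, for each $j\in S^+$, a continuation that respects the leg starting from $x_i-a_{ij}$ seats. The continuations are chosen separately and carry the nonnegative weights $P_j(S)$. Maximizing over them and then over $S$ shows that $w$ satisfies (3), with $w_{\tau+1}=0$. This recursion has only one solution, which gives the first identity. The same argument with all legs enforced and rewards $r_j$ yields (1), which gives the second. □

The admissible revenue allocations and penalties form the set

$$\mathcal P=\Big\{(\alpha,\beta):\ \sum_{i\in\mathcal L}\alpha_{ijt}=r_j,\ \ \sum_{i\in\mathcal L}\beta_{ijt}=0\quad\forall\,j\in\mathcal J,\ t\in\mathcal T\Big\}.$$

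**Proposition 1** *For all $(\alpha,\beta)\in\mathcal P$, $t\in\mathcal T$ and $x\in\mathbb Z_+^{\mathcal L}$, we have $V_t(x)\le\sum_{i\in\mathcal L}v_{it}(x_i\,|\,\alpha,\beta)$.*

**Proof** We may regard $t$ as the first period and $x$ as the initial capacities, so it suffices to take $t=1$ and $x=c$. Let $p\in\bigcap_l\Pi_l$ be optimal for the network. By the definition of $\mathcal P$ and Lemma 1,

$$V_1(c)=R(p)=\sum_{i\in\mathcal L}R_i(p\,|\,\alpha,\beta)\le\sum_{i\in\mathcal L}v_{i1}(c_i\,|\,\alpha,\beta).\qquad\square$$

The auxiliary problem selects the best of these bounds,

$$Z_{AP}=\min_{(\alpha,\beta)\in\mathcal P}\ \sum_{i\in\mathcal L}v_{i1}(c_i\,|\,\alpha,\beta).$$

By Lemma 1, each summand is a maximum of finitely many linear functions, so this problem can be written as a linear program. It is feasible, and it is bounded by Proposition 1. Hence the minimum is attained.

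## 3 Comparing the Upper Bounds

We define the other two bounds in turn, and then compare all three.

### 3.1 Deterministic Linear Program

With $h_t(S)$ denoting the frequency of offering $S$ in period $t$, the linear program is

$$\begin{aligned}
Z_{LP}=\max_{h\ge0}\quad&\sum_{t\in\mathcal T}\sum_{S\subseteq\mathcal J}\sum_{j\in S}P_j(S)\,r_j\,h_t(S)\\
\text{subject to}\quad&\sum_{t\in\mathcal T}\sum_{S\subseteq\mathcal J}\sum_{j\in S}P_j(S)\,a_{lj}\,h_t(S)\le c_l&&\forall\,l\in\mathcal L\\
&\sum_{S\subseteq\mathcal J}h_t(S)=1&&\forall\,t\in\mathcal T.
\end{aligned}$$

Its feasible set is nonempty and bounded. Fix any optimal dual solution $(\hat\pi,\hat\sigma)$, where $\hat\pi\ge0$ corresponds to the capacity constraints. Dual feasibility and strong duality state that

$$\sum_{j\in S}P_j(S)\Big[r_j-\sum_{l\in\mathcal L}a_{lj}\hat\pi_l\Big]\le\hat\sigma_t\quad\forall\,S,\ t,\qquad\qquad\sum_{t\in\mathcal T}\hat\sigma_t+\sum_{l\in\mathcal L}\hat\pi_lc_l=Z_{LP}.$$

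At $S=S_t$, the left side of the inequality is the conditional expectation of $r_{J_t}-\sum_l a_{lJ_t}\hat\pi_l$ given $S_t$. Taking expectations and summing over $t$ gives

$$R(p)+\sum_{l\in\mathcal L}\hat\pi_l\,[c_l-D_l(p)]\le Z_{LP}\qquad\text{for every policy }p. \tag{4}$$

### 3.2 Decomposition of Liu and van Ryzin (2008)

This method charges each sale on leg $i$ for the seats that it uses on the other legs. Its value function $\vartheta_{it}(x_i)$ is the solution of (3) with $\alpha_{ijt}=r_j-\sum_{l\ne i}a_{lj}\hat\pi_l$ and $\beta_{ijt}=0$. The associated bound is

$$Z_{LvR}=\min_{i\in\mathcal L}\Big\{\vartheta_{i1}(c_i)+\sum_{l\ne i}\hat\pi_lc_l\Big\}.$$

### 3.3 Comparison of the Three Bounds

**Proposition 2** *For every optimal dual solution used to define $Z_{LvR}$, we have*

$$V_1(c)\le Z_{AP}\le Z_{LvR}\le Z_{LP}.$$

**Proof** Proposition 1 gives the first inequality. Fix a leg $i$. Allocate $a_{lj}\hat\pi_l$ of each fare $r_j$ to each leg $l\ne i$, allocate the remainder to leg $i$, and set $\beta=0$. This point lies in $\mathcal P$. The value of leg $i$ is $\vartheta_{i1}(c_i)$, and leg $l\ne i$ earns $\hat\pi_lD_l(p)$ under a policy $p$. By Lemma 1 and (2),

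$$Z_{AP}\le\vartheta_{i1}(c_i)+\sum_{l\ne i}\hat\pi_l\max_{p\in\Pi_l}D_l(p)\le\vartheta_{i1}(c_i)+\sum_{l\ne i}\hat\pi_lc_l. \tag{5}$$

Now let $p\in\Pi_i$ be optimal for leg $i$, so that $\vartheta_{i1}(c_i)=R(p)-\sum_{l\ne i}\hat\pi_lD_l(p)$. By (4) and (2),

$$\vartheta_{i1}(c_i)+\sum_{l\ne i}\hat\pi_lc_l=R(p)+\sum_{l\ne i}\hat\pi_l\,[c_l-D_l(p)]\le Z_{LP}-\hat\pi_i\,[c_i-D_i(p)]\le Z_{LP}. \tag{6}$$

Minimizing over $i$ in (5) and (6) gives the other two inequalities. □

This completes the proof of the theorem. The last steps of (5) and (6) discard the value of unsold seats, and keeping track of that value gives a sharper statement.

**Corollary 1** *Suppose that $P_\phi(S)>0$ for every $S$. If $\hat\pi_lc_l>0$ for at least one leg, then $Z_{LvR}<Z_{LP}$. If $\hat\pi_lc_l>0$ for at least two legs, then also $Z_{AP}<Z_{LvR}$.*

**Proof** Under every policy, there is a positive probability that nothing is ever sold. Hence (2) is strict whenever $c_i>0$. For the first claim, apply (6) to a leg $i$ with $\hat\pi_ic_i>0$. For the second, every leg $i$ has some $l\ne i$ with $\hat\pi_lc_l>0$. Since $\Pi_l$ is finite, the last inequality in (5) is strict for every $i$. □

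The assumption on $P_\phi$ holds, for example, in the multinomial logit model with positive no-purchase weights.

## 4 Subgradients for the Auxiliary Problem

Lemma 1 already shows that the objective of the auxiliary problem is convex. It also supplies the subgradients.

**Proposition 3** *Let $\bar p\in\Pi_i$ be optimal for leg $i$ at $(\bar\alpha,\bar\beta)$. For every $(\alpha,\beta)$,*

$$\begin{aligned}
v_{i1}(c_i\,|\,\alpha,\beta)-v_{i1}(c_i\,|\,\bar\alpha,\bar\beta)\ \ge\ \sum_{t\in\mathcal T}\sum_{j\in\mathcal J}\Big\{&\mathbb P^{\bar p}(J_t=j)\,[\alpha_{ijt}-\bar\alpha_{ijt}]\\
&+\mathbb P^{\bar p}(j\in S_t)\,[\beta_{ijt}-\bar\beta_{ijt}]\Big\}.
\end{aligned}$$

**Proof** By Lemma 1, the left side is at least $R_i(\bar p\,|\,\alpha,\beta)-R_i(\bar p\,|\,\bar\alpha,\bar\beta)$, which equals the right side. □

As in Proposition 1, the same statement holds from any starting period and capacity. When $\bar p$ follows the maximizers in (3), the sale and offer probabilities above are the entries of the matrix products in Proposition 3 of Kunnumkal and Topaloglu (2010). We therefore recover that result as well.

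## 5 Conclusions

We proved the ordering of the three bounds by evaluating the network problem and the single-leg problems on one set of policies. The dependence of the sales probabilities on the offer sets causes no difficulty, because a given policy generates the same sales whichever leg is scoring it. The argument uses no property of the choice model, and it applies without change when the choice probabilities depend on the period.
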